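# Neutral Path-sampling: Rare-event Probabilities from Polylogarithmically Many Conditional Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling from a change-of-measure is often easier than computing its normalizing constant. We show that the constant can be recovered from far fewer samples than the system has inputs. Consider an arbitrary event determined by $n$ independent uniform inputs of $D$ binary digits each, whose probability is known to be at least $u_0$. Suppose that the conditional law given the event can be sampled inside any dyadic box. Then the probability can be estimated to fixed relative accuracy with a number of samples polynomial in $D$, $\log n$ and $\log(1/u_0)$. The classical reduction from counting to sampling needs order $n^2$. Our method follows a random path along which the log-normalizing constant has almost no drift, so that most of its increments need not be estimated. For Gaussian kernels twisted by a bounded, log-Lipschitz function, the method gives a bound that does not involve the dimension. We also prove that polynomially many samples are necessary if the digits must be fixed in a prescribed order.

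## 1 Introduction

Consider a Markov transition kernel $K(\cdot)$ and a function $v(\cdot)$, with values in $[0,1]$, that approximates the probability of a rare event as a function of the state. State-dependent importance sampling (see Blanchet and Glynn (2008)) moves according to

$$K_v(y,dz)=K(y,dz)\frac{v(z)}{w(y)},\qquad w(y)=\int K(y,dz)v(z). \tag{1}$$

One may be able to generate such transitions without being able to evaluate $w(\cdot)$. In the extreme case, $K(y,\cdot)$ is the law of the whole future and $v$ is the indicator of the event. Then $K_v$ is the zero-variance sampler and $w(y)$ is the probability of interest.

Blanchet and Liu (2007) proposed to recover $w(\cdot)$ from the sampler itself. They restart it along a path in the state space and integrate estimates of the derivative of $\log w$. For a heavy-tailed queue they argue that the cost is quadratic in the tail parameter. They also suggest that the approach should be most useful in several dimensions, where many paths are available. This leads to the question studied here: how many calls to a sampler that can be restarted are needed to compute its normalizing constant in high dimension?

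We show that the dimension hardly matters, provided that the path can be chosen freely. Throughout, a lower bound $e^{-L_0}$ for the constant is assumed known; a crude asymptotic estimate is enough for this.

- For an arbitrary event determined by $n$ uniform inputs of $D$ digits, a sampler that can be restricted to boxes need only be called a number of times polynomial in $L_0$, $D$, $\log n$ and the inverse accuracy (Theorem 1).
- For a Gaussian kernel on $R^d$, suppose that $K_v$ can be sampled at every step size up to the given one. Then the number of calls is independent of $d$ and polylogarithmic in the Lipschitz constant of $\log v$ (Theorem 2).
- If $n$ binary inputs can only be fixed in their time order, order $\sqrt n/\log^2 n$ calls are necessary, already for $L_0=O(\log^2n)$ (Theorem 3).

Our strategy is as follows. The logarithm of the conditional probability of the event drifts down under the original dynamics and up under the zero-variance dynamics. In high dimension this drift is a sum of very many small terms, which makes it expensive to estimate. We follow an intermediate dynamics under which the drift vanishes, and we call it *neutral*. It can be simulated by combining a few samples, with no knowledge of the normalizing constants. Only the rare inputs that are strongly biased have to be accounted for, and these are easy to detect. Fixing the inputs in random order keeps the variance small and allows many of them to be fixed at once.

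Several lines of earlier work are relevant. Path-sampling is developed in Ogata (1989) and Gelman and Meng (1998). For $D=1$, our problem is the reduction from counting to sampling of Jerrum, Valiant and Vazirani (1986). The best published bound that we know for a general sampler of this kind is $O(n^2/\varepsilon^2)$ calls for relative error $\varepsilon$; see Adar (2025). Chen, Chen, Liu and Zhang (2026) obtain subquadratic running times from the additional structure of perfect marginal samplers.

Annealing needs a number of samples nearly linear in $L_0$ (Štefankovič, Vempala and Vigoda (2009), Guo et al. (2026)) and is preferable when it is available. However, it requires samplers for a family of tempered laws, and the indicator of an event is unchanged by tempering. Very few samples also suffice if one may condition on arbitrary sets (Adar, Fischer and Levi (2025)), which is much stronger than conditioning on boxes. With boxes, even testing whether a general law on $\{-1,1\}^n$ is uniform takes about $\sqrt n$ calls (Canonne et al. (2021)). We avoid that barrier because our unnormalized density is an indicator or can be evaluated.

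Two ingredients have clear precedents. Our Gaussian step is the trapezoidal rule for thermodynamic integration, used here to generate a path. Fourier inequalities have been used to control conditional probabilities along random restrictions by Eldan, Wigderson and Wu (2023), among others.

Section 2 describes the samplers and states the results. Section 3 introduces neutral paths, and Section 4 gives the algorithms. Section 5 bounds their error. Section 6 proves the lower bound.

## 2 Examples of Samplers That Can Be Restarted

We fix $\varepsilon\in(0,1)$ and $L_0\ge1$. The letter $C$ denotes absolute constants that may change from line to line. Different calls to a sampler use independent randomness.

**Example 1 (Independent inputs)** Let $f:[0,1)^n\to[0,1]$ be measurable and put $u=\int f$. Arbitrary independent real inputs are covered by applying their quantile functions. A state $y$ is a box, that is, a product of dyadic intervals, and $u(y)$ is the average of $f$ over $y$. A call at $y$ returns a point whose density is proportional to $f$ on $y$. This is (1) with $K(y,\cdot)$ uniform on $y$ and $v=f$. If $u(y)=0$, the call may return anything.

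We assume that $D\ge 1$ digits of each input suffice, in the sense that

$$\sup_q f\le e^{\varepsilon/4}\inf_q f\quad\text{for every dyadic cube } q \text{ of side } 2^{-D}. \tag{2}$$

This holds for every function of the first $D$ digits of the inputs.

**Theorem 1** *Assume (2) and $u\ge e^{-L_0}$, and let $\lambda=\lceil\log(2nDL_0/\varepsilon)\rceil$. Given $n,D,L_0$ and $\varepsilon$, the algorithm of Section 4 returns $\hat u$ with*

$$P(|\log(\hat u/u)|\le\varepsilon)\ge3/4 .$$

*The total number of calls and evaluations of $f$ is at most*

$$C\,(DL_0+D^2\lambda^2)^{7/2}\lambda^6\varepsilon^{-3}.$$

*If $f$ is an indicator, no evaluations are needed.*

For instance, consider first passage over a level $b$ by a regularly varying random walk, with a horizon polynomial in $b$ and inputs of $O(\log b)$ digits. When the probability is at least a negative power of $b$, the number of calls is polylogarithmic in $b$. The sampler is an assumption of the theorem; we do not construct it for particular models. The bound gives no gain when $u$ is exponentially small in $n$, and we do not claim that its exponents are optimal.

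**Example 2 (Gaussian kernels)** Let $v:R^d\to(0,1]$ and put $w_s(y)=Ev(y+\sqrt s\,G)$, where $G$ is a standard normal vector. A call at $(y,s)$, with $0<s\le1$, returns a draw from (1) with $K(y,\cdot)=N(y,sI)$. This sampler is known as a restricted Gaussian oracle (Lee, Shen and Tian (2021)). We make no convexity assumption.

**Theorem 2** *Assume that $\log v$ is $\Lambda$-Lipschitz, where $\Lambda\ge1$, and that $w_1(y_0)\ge e^{-L_0}$. Let $\lambda=\lceil\log(2\Lambda L_0/\varepsilon)\rceil$. Given $\Lambda,L_0$ and $\varepsilon$, the algorithm of Section 4 returns $\hat w$ with $P(|\log(\hat w/w_1(y_0))|\le\varepsilon)\ge3/4$. In every dimension $d$, the total number of calls and evaluations of $v$ is at most*

$$C\,(L_0+\lambda^2)^{7/2}\lambda^5\varepsilon^{-3}.$$

In both theorems, the median of $O(\log(1/\delta))$ repetitions has failure probability at most $\delta$.

**Example 3 (Inputs fixed in time order)** Let $A\subset\{0,1\}^n$ and $u=2^{-n}|A|$. A call specifies a prefix. It returns a uniform element of $A$ with that prefix, or reports that there is none. In particular, a call of full length tests membership.

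**Theorem 3** *There are constants $c,C>0$ such that the following holds for large $n$. Suppose that an algorithm uses the calls of Example 3 and achieves $P(|\log(\hat u/u)|\le1/4)\ge3/4$ for every $A$ with $u\ge\exp(-C\log^2n)$. Then it makes at least $c\sqrt n/\log^2n$ calls in the worst case.*

For the same events, Theorem 1 with $D=1$ needs only polylogarithmically many calls. Freedom in the choice of path therefore gives an exponential saving. Moreover, Example 3 is Example 1 with a single input of many digits. So a polynomial dependence on $D$ in Theorem 1 cannot be avoided.

## 3 Ogata's Method and Neutral Paths

Put $\ell(y)=\log(1/u(y))\ge0$. Consider a step that fixes some further digits and leads from $y$ to $y'$. The ratio $g=u(y')/u(y)$ is the density of the zero-variance step with respect to the original step. Suppose that $g>0$, and let $E_\beta$ correspond to the density proportional to $g^\beta$. Ogata's identity gives

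$$\int_0^1E_\beta\log g\,d\beta=\log Eg=0 .$$

Thus, if $\beta$ is chosen uniformly, $\ell$ has no drift. We can only sample at $\beta=0$ and $\beta=1$. The equal mixture of these two laws turns out to be accurate enough in Example 2. For binary digits we need a better rule.

Write a digit as $x\in\{-1,1\}$ and let $m$ be its mean under the sampler. Fixing it multiplies $u$ by $1+mx$. If $0<|m|<1$ and we choose $x$ with mean $\tilde m$, then

$$E\log(1+mx)=\frac{\tilde m-\varphi(m)}2\log\frac{1+m}{1-m},\qquad \varphi(m)=\frac{-\log(1-m^2)}{\log\frac{1+m}{1-m}} . \tag{3}$$

So the neutral choice has mean $\varphi(m)$, where $\varphi$ is extended to $[-1,1]$ by continuity. The next lemma lets us make this choice without knowing $m$. Its proof adapts an argument of Kaluza (1928).

**Lemma 1** *There is a random odd positive integer $J$ such that $\varphi(m)=Em^J$.*

**Proof.** We have $\varphi(m)=\frac m2\gamma(m^2)$, where $\gamma=\alpha/\beta$ and the power series $\alpha,\beta$ have coefficients $\alpha_j=1/(j+1)$ and $\beta_j=1/(2j+1)$. Clearly $\gamma_0=1$. Suppose that $\gamma_0,\dots,\gamma_j\ge0$. Since $\beta_{i+1}/\beta_i$ increases with $i$,

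$$\gamma_{j+1}=\alpha_{j+1}-\sum_{i\le j}\gamma_i\beta_{j+1-i}\ge\alpha_{j+1}-\frac{\beta_{j+1}}{\beta_j}\alpha_j=\alpha_j\left(\frac{j+1}{j+2}-\frac{2j+1}{2j+3}\right)>0 .$$

Hence $0\le\gamma_j\le\alpha_j$ for all $j$. The coefficients of $\varphi$ sum to one because $\varphi(m)\to1$ as $m\nearrow1$. ■

The product of $J$ independent samples of a digit is therefore exactly neutral when $|m|<1$. When $|m|=1$ the digit is *forced*: the product takes the only possible value, and $u$ doubles. For $D=1$ and $f$ an indicator, fixing all the digits in this way gives

$$\log_2(1/u)=E(\text{number of forced digits}).$$

To turn this identity into an efficient algorithm, we must truncate $J$, control the variance and fix many digits at once. The last two tasks rely on hypercontractivity.

Let $\phi=\sum_j\phi_j$ be the Walsh expansion of a function on $\{-1,1\}^n$, or the Hermite expansion of a function on $R^d$, grouped by degree. Norms refer to the uniform or the standard normal law, respectively. The inequalities of Bonami and Nelson (see O'Donnell (2014), Chapters 9–11) state that, for $0<\rho\le1$ and $p\ge2$,

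$$\sum_j\rho^j\|\phi_j\|_2^2\le\|\phi\|_{1+\rho}^2,\qquad \|\phi\|_p^2\le\sum_j(p-1)^j\|\phi_j\|_2^2 . \tag{4}$$

In particular, let $L\ge1$ and let $g$ be a probability density with $g\le e^{2L}$. For $\rho=1/(2L)$ we have $Eg^{1+\rho}\le e$, and so

$$\sum_j(2L)^{-j}\|g_j\|_2^2\le e^2 . \tag{5}$$

## 4 Neutral Paths in Action

Let $\kappa$ be a sufficiently large absolute integer, and set

$$T=\kappa D\lambda,\qquad L=L_0+\kappa^4D\lambda^2,\qquad W=\kappa\sqrt{LT\lambda},$$

$$\eta=\frac{\varepsilon}{\kappa W},\qquad h=\frac{\eta}{L^2T},\qquad M=\lceil\kappa\lambda/h\rceil,\qquad k=\kappa\lambda .$$

Note that $2\le W\le L$, $k\le T$ and $hDM\le2T$.

We first describe one *run* for Example 1. It starts from $y=[0,1)^n$ with a running total $S=0$ and passes through $D$ layers. Layer $j$ fixes the $j$-th digit of every input. Within a layer, let $F$ be the set of inputs whose digit is still free, and let $m_i$ be the mean of that digit under the sampler at the current box. We repeat the following until $M$ neutral steps have been made in the layer.

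1. *Test.* Make $k$ calls and compute the sample means $\hat m_i$, $i\in F$.

2. *Greedy step.* If some $|\hat m_i|\ge3/8$, take the first such $i$ and put $x_i=\operatorname{sign}\hat m_i$. Make $k$ new calls at the current box. Let $I\le k$ be the number of initial consecutive calls whose digit $i$ differs from $x_i$. Add
$$\xi=\log2-\sum_{r=1}^{I}\frac1r$$
to $S$, and fix digit $i$ at $x_i$.

3. *Neutral step.* Otherwise, form $B\subset F$ by including each input independently with probability $h$, and draw $J$ as in Lemma 1. If $J\le k$, make $J$ new calls and fix each digit in $B$ at the product of its $J$ sampled values. If $J>k$, fix these digits by fair coins.

After the last layer, the run outputs $\hat\ell=S+\log(1/f(z))$ for any point $z$ of the final cube. For an indicator it simply outputs $S$. The run stops and outputs $0$ if it attempts more than $9L$ greedy steps, if a layer ends with a free digit, or if $f(z)=0$.

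A run for Example 2 is simpler. Use the same parameters with $D=1$ and with $\lambda$ as in Theorem 2. Start at $(y,s)=(y_0,1)$ and repeat the following neutral step $M$ times. Toss a fair coin and, with a new standard normal vector $G$, move to

$$y'=y+\sqrt{hs}\,G\qquad\text{or}\qquad y'=y+h(Z-y)+\sqrt{h(1-h)s}\,G, \tag{6}$$

where $Z$ is the result of a call at $(y,s)$. Then replace $s$ by $(1-h)s$. At the end, output $\hat\ell=\log(1/v(y+\sqrt s\,G))$, again with a new $G$.

In both cases, the final estimator uses one pilot run, with output $\hat\ell_0$, and $\lceil1000W^2/\varepsilon^2\rceil$ further independent runs. We clip the outputs of the latter to $[\hat\ell_0-3W,\hat\ell_0+3W]$ and compute their average $\bar\ell$. We return $e^{-\bar\ell}$.

## 5 Quantifying the Error of Neutral Path-sampling

Except in the final counts of calls, the constants $C$ in this section do not depend on $\kappa$. The main estimate says that fixing a random block of digits is neutral up to second order in $hL$, whatever the value of $n$.

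**Lemma 2** *In Example 1, suppose that $\ell(y)\le2L$, that $|m_i|\le1/2$ for all $i\in F$, and that $2^{-k}\le hL\le1/14$. Let $y'$ result from a neutral step. There is an event $\mathcal R$ such that $\zeta=(\ell(y')-\ell(y))I(\mathcal R)$, taken to be zero off $\mathcal R$, satisfies*

$$P(\mathcal R^c)\le C(hL)^2,\qquad|\zeta|\le4,\qquad|E\zeta|\le C(hL)^2,\qquad E\zeta^2\le ChL . \tag{7}$$

**Proof.** Under the sampler, the free digits have a density $g\le1/u(y)\le e^{2L}$ with respect to the uniform law. Write $x_U=\prod_{i\in U}x_i$ and $m_U=\prod_{i\in U}m_i$, and let $\hat g(U)$ be the mean of $x_U$ under the sampler. Fixing the digits in $B$ at $x$ multiplies $u$ by

$$g_B(x)=\sum_{U\subset B}\hat g(U)x_U .$$

Put $\varphi_k(t)=E(t^J;J\le k)$, so that $|\varphi_k(t)|\le|t|$ for $|t|\le 1$. Given $B$, the algorithm draws $x$ from the density

$$\tilde g(x)=1+\sum_{\emptyset\ne U\subset B}\varphi_k(\hat g(U))x_U .$$

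We write $\tilde P$ and $\tilde E$ for this law, and $\langle\cdot\rangle$ for the uniform average.

Define

$$\sigma=\sum_{i\in B}m_i^2,\qquad V=\sum_{U\subset B,\,|U|\ge2}7^{|U|}\left(\hat g(U)^2+m_U^2\right).$$

By (5), $\sum_{i\in F}m_i^2\le2e^2L$. Hence also $\sum_{U\subset F}(2L)^{-|U|}m_U^2\le\exp(e^2)$. Since $P(U\subset B)=h^{|U|}$ and $14hL\le1$, these bounds and (5) give

$$E\sigma\le ChL,\qquad EV\le C(hL)^2 . \tag{8}$$

Now fix $B$ with $V\le1$. We have $\sigma^2\le\sigma/4+2V/49$, so $\sigma\le1$. Put

$$H=\sum_{i\in B}m_ix_i,\qquad \Gamma=H^2-\sigma,\qquad \Pi=\prod_{i\in B}(1+m_ix_i),\qquad \Delta=\frac{g_B-\Pi}{\Pi}.$$

Note that $1/\Pi(x)=c\,\Pi(-x)$, where $c=\prod_{i\in B}(1-m_i^2)^{-1}\le4$. Both $g_B-\Pi$ and $\Gamma$ contain only terms of degree at least two. By (4) with $p=8$,

$$\|\tilde g\|_8+\|1/\Pi\|_8\le C,\qquad\|H\|_8\le C\sqrt\sigma,\qquad\|g_B-\Pi\|_8+\|\Gamma\|_8\le C\sqrt V .$$

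Hölder's inequality now gives

$$\tilde EH^2\le C\sigma,\qquad\tilde E\Delta^2+\tilde E\Gamma^2\le CV . \tag{9}$$

We also need a bound of order $V$ for the mean of $\Delta$. Decompose

$$\tilde g=1+\tilde H+R_1,\qquad \Pi(-x)=1-H+R_2,$$

where $\tilde H$ is linear and $R_1,R_2$ collect the terms of degree at least two. By (4), $\|R_1\|_8,\|R_2\|_8\le\sqrt V$. Therefore $\tilde g(x)\Pi(-x)$ differs from $(1+\tilde H)(1-H)$ by at most $C\sqrt V$ in $L^2$.

The coefficient of $x_ix_j$ in $(1+\tilde H)(1-H)$ is at most $2|m_im_j|$ in absolute value. So the part of $\tilde g(x)\Pi(-x)$ of degree at least two has $L^2$ norm at most $C\sqrt V$. Since $g_B-\Pi$ is orthogonal to the remaining part,

$$|\tilde E\Delta|=c\,\big|\langle(g_B-\Pi)(x)\,\tilde g(x)\,\Pi(-x)\rangle\big|\le CV . \tag{10}$$

Next, $|\varphi(m)-\varphi_k(m)|\le|m|^{k+1}$. Applying (3) to each digit separately, we obtain

$$|\tilde E\log\Pi|\le2^{1-k}\sigma . \tag{11}$$

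Let $\mathcal R=\{V\le1,\ |\Delta|\le1/2,\ |\Gamma|\le1\}$. By (9), $\tilde P(\mathcal R^c)\le CV$. On $\mathcal R$,

$$-\zeta=\log\Pi+\log(1+\Delta).$$

We use $|\log(1+t)-t|\le t^2$ for $|t|\le1/2$. It gives $|\log\Pi|\le|H|+\sigma\le3+|\Gamma|$ everywhere. On $\mathcal R$ we have $|H|\le\sqrt2$, and so $|\zeta|\le4$. By (9) and the Cauchy–Schwarz inequality,

$$\tilde E\left(|\log\Pi|+|\Delta|;\mathcal R^c\right)\le CV .$$

Together with (9)–(11), this yields

$$|\tilde E\zeta|\le CV+2^{1-k}\sigma,\qquad\tilde E\zeta^2\le C(\sigma+V).$$

If $V>1$, then $\zeta=0$ and $\tilde P(\mathcal R^c)\le V$, so the same bounds hold. Averaging over $B$ and using (8) proves (7). ■

**Lemma 3** *In Example 2, put $\ell=\log(1/w_s(y))$ and $\ell'=\log(1/w_{(1-h)s}(y'))$, where $y'$ is given by (6). If $\ell\le2L$ and $hL\le1/14$, then (7) holds for some event $\mathcal R$ and $\zeta=(\ell'-\ell)I(\mathcal R)$.*

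**Proof.** With respect to the standard normal law, $(Z-y)/\sqrt s$ has density $g(z)=v(y+\sqrt s\,z)/w_s(y)\le e^{2L}$. Write $y'=y+\sqrt{hs}\,x$. Then

$$e^{\ell-\ell'}=Eg\left(\sqrt h\,x+\sqrt{1-h}\,G\right)=\sum_jh^{j/2}g_j(x)=:1+a(x).$$

By reversibility of this Gaussian transition, the second move in (6) gives $x$ the density $1+a$. The whole step therefore gives it the density $1+a/2$.

Let $H=\sqrt h\,g_1$, and let $\langle\cdot\rangle$ denote the normal average. By (4) and (5),

$$\|H\|_4\le C\sqrt{hL},\qquad\|a-H\|_4\le ChL .$$

We have $\langle a\rangle=0$, and $\langle H^3\rangle=0$ because $H$ is linear. Hölder's inequality then gives $|\langle a^3\rangle|+\langle a^4\rangle\le C(hL)^2$.

Take $\mathcal R=\{|a|\le1/2\}$. For every $a>-1$,

$$\left|(1+a/2)\log(1+a)I(|a|\le1/2)-a-a^3/12\right|\le Ca^4$$

and $(1+a/2)I(|a|>1/2)\le Ca^4$. Averaging these inequalities bounds $|E\zeta|$ and $P(\mathcal R^c)$. Finally, $|\zeta|\le\log2$ and $E\zeta^2\le C\langle a^2\rangle\le ChL$. ■

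We now follow a whole run. We use the inequality of Freedman (1975). Suppose that a martingale starts at zero, has increments bounded by $c_1$, and has conditional variances whose sum is at most $c_2$. Then its absolute value ever reaches $t$ with probability at most $2\exp(-t^2/(2c_2+2c_1t))$.

**Proof of Theorem 1.** Each of $n,D,L,T,W,M,1/h$ and $1/\eta$ is at most $(\kappa e^\lambda)^C$. Call a quantity *negligible* if it is at most $(\kappa e^\lambda)^Ce^{-\kappa\lambda/C}$. We choose $\kappa$ so large that all the negligible quantities below are at most $\eta$, and that $2^{-k}\le hL\le1/14$.

Call a test *correct* if $|\hat m_i-m_i|\le1/8$ for all $i\in F$. By Hoeffding's inequality, a test is incorrect with probability at most $2ne^{-k/128}$. After a correct test, a neutral step has all $|m_i|\le1/2$.

After a correct test, a greedy step fixes a value of probability $p\ge5/8$. It decreases $\ell$ by $\log(2p)\ge\log(5/4)$. For such a step, put $\zeta=\xi-\log(2p)$. Since $P(I\ge r)=(1-p)^r$ for $r\le k$,

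$$|E\zeta|\le2^{-k},\qquad E\zeta^2\le C,\qquad|\zeta|\le Ck . \tag{12}$$

For a neutral step, take $\zeta$ from Lemma 2.

Say that the run is *spoiled* as soon as one of the following happens:

- a test is incorrect;
- the event $\mathcal R$ of a neutral step fails;
- the sum of the neutral $\zeta$'s exceeds $L$.

All later $\zeta$'s are set to zero.

Until the run is spoiled, the current value of $\ell$ plus the total of the greedy decreases is at most $L_0+L\le2L$. Thus Lemma 2 applies at each neutral step. Since $\ell\ge0$, there are at most $2L/\log(5/4)<9L$ greedy steps.

By (7) and (12), the conditional means of the $\zeta$'s have absolute values summing to at most

$$C(hL)^2DM+9L2^{-k}\le C\eta .$$

Their conditional variances sum to at most $ChLDM+CL\le CLT$, and each $|\zeta|$ is at most $CT$. Apply Freedman's inequality with $t=W/2\le L$ to the centered sum of all the $\zeta$'s, and also to that of the neutral ones. Outside an event of probability $4e^{-\kappa^2\lambda/C}$, both uncentered sums remain in $[-W,W]$.

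Let $\Sigma$ be the sum of all the $\zeta$'s. It is always at most $(\kappa e^\lambda)^C$ in absolute value. Hence

$$|E\Sigma|\le C\eta,\qquad E(|\Sigma|;|\Sigma|>W)\le\eta . \tag{13}$$

The probability of an incorrect test is negligible. So is the probability that some layer ends with a free digit, which is at most $nD(1-h)^M$. Some event $\mathcal R$ fails with probability at most $C(hL)^2DM\le C\eta$.

If the run is not spoiled and fixes all digits, then at its end $S+\ell(y)=\log(1/u)+\Sigma$. In that case $u(y)>0$. By (2), $\log(1/f(z))$ is within $\varepsilon/4$ of $\ell(y)$, and for an indicator both are zero. We have shown that, with probability at least $1-C\eta$,

$$|\hat\ell-\log(1/u)-\Sigma|\le\varepsilon/4\qquad\text{and}\qquad|\Sigma|\le W . \tag{14}$$

Condition on a pilot run that satisfies (14). Clipping then leaves every output that satisfies (14) unchanged. It places every other output within $5W$ of $\log(1/u)$. By (13), the bias of a clipped output is at most

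$$\varepsilon/4+CW\eta=\varepsilon/4+C\varepsilon/\kappa\le\varepsilon/2 .$$

Its variance is at most $9W^2$. By Chebyshev's inequality,

$$P(|\bar\ell-\log(1/u)|>\varepsilon)\le C\eta+0.036\le1/4 .$$

Finally, each run has at most $DM+9L+1$ steps of at most $2k$ calls each, and at most one evaluation. The total is

$$O\left(W^2\varepsilon^{-2}kT/h\right)=O\left(\lambda T^2L^2W^3\varepsilon^{-3}\right)=O\left((LD)^{7/2}\lambda^6\varepsilon^{-3}\right).\qquad■$$

**Proof of Theorem 2.** We repeat the preceding proof with Lemma 3 in place of Lemma 2. There are no tests and no greedy steps. Only the final evaluation needs a new argument.

At the end of a run, $s\le e^{-\kappa\lambda}$. Given the final state, $X=\log v(y+\sqrt s\,G)$ is a $\Lambda\sqrt s$-Lipschitz function of $G$. Gaussian concentration (see Boucheron, Lugosi and Massart (2013), Chapters 3 and 5) gives

$$0\le\log Ee^X-EX\le\Lambda^2s/2,\qquad \operatorname{Var}(X)\le\Lambda^2s .$$

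Since $Ee^X=w_s(y)$ and $\Lambda\le e^\lambda$, the probability that $|X-\log w_s(y)|>\varepsilon/4$ is negligible. So (14) holds again. Each step uses at most one call, which saves the factor $k$ in the count. ■

## 6 Quantifying the Cost of a Fixed Order

To prove Theorem 3, we build an event from a sequence of hidden checks. The sampler repairs an earlier failure when it passes the next check. Consequently, an algorithm can locate a check only after it has located two checks at the next level.

**Proof of Theorem 3.** Consider an algorithm that makes at most $N\ge2$ calls. Put

$$R=\lceil\log_2N\rceil+2,\qquad Q=200N^2R,\qquad a=\lceil\log_2(200NR)\rceil .$$

Divide a string into $R$ *segments*, each made of $Q$ *slots* of $4aR$ digits. This uses $O(N^2\log^4N)$ digits. So we may take $N=\lfloor c\sqrt n/\log^2n\rfloor$ and append irrelevant digits.

*The events.* A *node of level $r$* is a string of $r$ complete segments, and its *children* are its extensions by one segment. Slots preceded by different strings are regarded as different slots. Independently, give each node $p$ a uniform position $\tau(p)\in\{1,\dots,Q\}$ and each slot a uniform password of $4aR$ digits.

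In a segment that follows $p$, the slot in position $\tau(p)$ is *active*. A child of $p$ is *good* if its active slot agrees with the password in the first $t(p)$ digits, and *bad* otherwise. For $\theta\in\{0,1\}$, the threshold is

- $t(p)=a+\theta$ at the root;
- $t(p)=a$ at good nodes;
- $t(p)=t_r:=3a(r+1)$ at bad nodes of level $r$.

Let $A_\theta$ be the set of good nodes of level $R$.

Let $g_r$ and $b_r$ be the probabilities of $A_\theta$ given a good and a bad node of level $r\ge1$. They do not depend on the positions or the passwords. We have $g_R=1$, $b_R=0$ and

$$g_r\ge2^{-a}g_{r+1},\qquad b_r\le2^{-t_r}g_{r+1}+b_{r+1}.$$

Backward induction gives

$$b_{r+1}\le2^{-t_r-a}g_{r+1},\qquad0\le r<R . \tag{15}$$

The probability of $A_\theta$ is $u_\theta=2^{-a-\theta}g_1+(1-2^{-a-\theta})b_1$. Hence $u_\theta\ge2^{-aR-1}$ and $u_0/u_1>1.9>e^{1/2}$. It suffices to show that the laws of the answers under $\theta=0$ and $\theta=1$ are at total variation distance less than $1/2$.

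*A simpler sampler.* Let the sampler extend the prefix by fair coins, except that it copies the password as needed to pass every check that the prefix has not already failed. It returns the full string and reports whether it lies in $A_\theta$. The report is negative exactly when the prefix has no extension in $A_\theta$.

By (15), the true sampler fails each such check with probability at most $2^{-a}$. Given no such failure, it has the law just described. So this replacement costs at most $NR2^{-a}$ in total variation.

We generate each password when its slot is first visited.

- If the slot lies wholly after the prefix, fill it with fair coins and let the password equal its content. This preserves the law, since only the first $t(p)$ digits of a password are ever used.
- If the slot lies wholly inside the prefix, condition the password to differ from its content in the first $a$ digits. Only active slots matter, so this costs at most another $NR2^{-a}$.
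- Otherwise, choose the password uniformly.

The total cost of these changes is at most $0.01$ for each $\theta$.

*Marked slots and open nodes.* Call a visit to a slot *plain* in two cases. The first is a first visit in which the slot lies wholly inside or wholly after the prefix. The second is a later visit in which the slot lies wholly inside the prefix and repeats its first content. Any other visit *marks* the slot.

A call can create a new mark in only three kinds of places:

- the slot in which its prefix ends;
- the last previously visited slot on its path;
- a wholly sampled slot that reproduces an earlier content.

The last $a$ digits of a wholly sampled slot are always fair coins. So each successive reproduction has conditional probability at most $N2^{-a}\le1/2$. The expected total number of marks is therefore at most $3N$.

A node $p$ of level at most $R-2$ becomes *open* when a slot in position $\tau(p)$ of a segment following $p$ is marked. Nodes of level $R-1$ are open as soon as they are visited.

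While $p$ is not open, the sampled digits in its segments are fair coins. Also, a child of $p$ is good exactly when its active slot was sampled at the first visit. Neither fact involves $t(p)$. Thus the threshold of a node has no effect on the answers until the node is open. The same is true of whether the node is good or bad.

*Opening a node requires two open children.* Condition on the history up to the first visit to a node $p$ of level at most $R-2$. Then $\tau(p)$ is still uniform.

Define two auxiliary executions with the same randomness. In both, all sampled digits in the segments following $p$ are fair coins. In the first, every child of $p$ is declared good, and in the second every child is declared bad. Both executions are independent of $\tau(p)$, and the bound $3N$ on the expected number of new marks applies to both.

Suppose that $p$ opens while it has at most one open child. Up to and including the placement of the mark that opens $p$, the actual execution agrees with one of the two auxiliary executions. Indeed, until then $\tau(p)$ affects it only through the status of that one child. Hence this event has probability at most $6N/Q$.

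At most $NR$ nodes of level at most $R-2$ are visited. With probability at least $1-6N^2R/Q=0.97$, every open node of level at most $R-2$ therefore has two open children. In that case an open root would require $2^{R-1}>N$ visited nodes of level $R-1$, which is impossible.

So, with probability at least $0.97$, the root never opens and the answers do not depend on $\theta$. The total variation distance between the two original laws is at most $0.03+0.02<1/2$. ■
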